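# Tight Runtime Bounds for Multiobjective Evolutionary Algorithms under Different Degrees of Conflict

Claude

*Autonomous unpublished manuscript*

**Abstract.** The benchmark OneMaxMin$_k$ has two objectives that conflict in $k$ of the $n$ bit positions. Zheng (2024) showed that several multiobjective evolutionary algorithms (MOEAs) cover its Pareto front in $O(\max\{k,1\}\,n\ln n)$ expected function evaluations, the same guarantee as for a well-tuned $\varepsilon$-constraint approach.

We show that this product is not the right order. For every $k\in[0..n]$, the expected runtime is $cn(\ln n+k\ln k)\pm O((k+1)n)$, where $c=1$ for the SEMO and $c=e$ for the GSEMO. This also determines the leading constants on COCZ and OneMinMax. For the NSGA-II and the SMS-EMOA with bit-wise mutation and population size $\mu$, we improve the guarantee $O(\mu n\ln n)$ to $en\ln n+O(\mu n\ln(k+2))$. If $\mu$ is at most a small power of $n$, their expected runtime is $\Theta(n\ln n+kn\ln k+\mu n)$.

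Consequently, when $k\to\infty$, $k=n^{o(1)}$ and $\mu=O(k)$, all four algorithms beat the $\varepsilon$-constraint approach with independent runs by an unbounded factor.

## 1 Introduction

An MOEA computes many trade-offs in a single run, whereas the $\varepsilon$-constraint approach solves one single-objective problem per trade-off. If the objectives mostly agree, one may hope that the MOEA does the common part of the work only once.

Zheng [Zhe24] compared the two approaches on OneMaxMin$_k$. The main result there for dominance-based algorithms [Zhe24, Theorem 23] is an expected runtime of $O(\max\{k,1\}n\ln n)$ for the (G)SEMO, and of $O(\mu n\ln n)$ for the NSGA-II and the SMS-EMOA with a sufficiently large population size $\mu=\Omega(k+1)$. Antipov, Kötzing, and Radhakrishnan [AKR24] obtained the (G)SEMO bound independently. These guarantees charge every step of the run for the largest possible population. They leave open whether the MOEAs are ever faster than the $\varepsilon$-constraint approach.

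We will prove that the (G)SEMO has the expected runtime
$$cn(\ln n+k\ln k)\pm O((k+1)n)$$
for all $k$, with $c=1$ for the SEMO and $c=e$ for the GSEMO (Theorem 9). Thus the cost $n\ln n$ of the non-conflicting bits is indeed paid only once. For the NSGA-II and the SMS-EMOA, we will prove the upper bound $en\ln n+O(\mu n\ln(k+2))$ in general, and the tight bound
$$\Theta(n\ln n+kn\ln k+\mu n)$$
when $\mu\le n^\gamma$ for a constant $\gamma>0$ (Theorem 17). The $\varepsilon$-constraint approach, in contrast, needs $(k+1)n\ln(n-k+1)\pm O((k+1)n)$ evaluations (Theorem 3). For $k\le\sqrt n$, the MOEA/D considered in [Zhe24] is asymptotically no faster than that (Theorem 4).

Our parameter settings are those of [Zhe24], with two exceptions for the NSGA-II. We do not treat it with one-bit mutation, because our proofs need offspring that are copies of their parents. With tournament selection, we require $\mu\ge8(k+1)$ instead of $\mu\ge4(k+1)$. The constant $\gamma$ is small, and we do not optimize it.

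Section 2 fixes the notation and reviews related work. Section 3 describes the benchmark. Section 4 treats the $\varepsilon$-constraint approach, Section 5 treats the MOEAs, and Section 6 concludes.

## 2 Preliminaries

Let $[a..b]=[a,b]\cap\mathbb Z$, $H_m=\sum_{i=1}^m1/i$, and $0\ln0=0$. We assume that $n$ is sufficiently large. Constants in asymptotic notation depend on neither $k$ nor $\mu$.

### 2.1 Bi-objective Pseudo-Boolean Optimization

We maximize $f:\{0,1\}^n\to\mathbb R^2$. A solution $x$ *weakly dominates* $y$, written $x\succeq y$, if $f(x)\ge f(y)$ componentwise. It *dominates* $y$ if also $f(x)\ne f(y)$. We use the same terms for objective values. The *Pareto front* is the set of non-dominated values. The *runtime* is the number of evaluations until the solutions kept by the algorithm attain all of them.

*One-bit mutation* flips one uniformly chosen bit. *Bit-wise mutation* flips every bit independently with probability $1/n$. The latter creates a copy with probability at least $1/4$, and a given Hamming neighbor with probability at least $1/(en)$.

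The *drift* of a process $Z_t$ is $E[Z_t-Z_{t+1}\mid\mathcal F_t]$, where $\mathcal F_t$ is the history. We use additive drift analysis [HY01] in its optional stopping form: if $Z_t$ is bounded and $\sigma\le\sigma'$ are stopping times with finite expectation, then
$$E[Z_\sigma-Z_{\sigma'}]=E\sum_{\sigma\le t<\sigma'}E[Z_t-Z_{t+1}\mid\mathcal F_t].\tag{1}$$
For $Z\sim\mathrm{Bin}(m,1/2)$, we have $E[1/(Z+1)]\le2/(m+1)$, so Jensen's inequality gives
$$E[H_Z]\ge E[\ln(Z+1)]\ge\ln\tfrac{m+1}{2}.\tag{2}$$

### 2.2 Literature Review on Tight Runtime Bounds

On OneMinMax ($k=n$), the runtime is $\Theta(n^2\ln n)$ for the SEMO [COGNS20] and the GSEMO [BS24]. The work closest to Theorem 9 is by Doerr, Krejca, and Opris [DKO25], who proved the same order on COCZ ($k=n/2$), without the leading constant. Lemma 6(a) below adapts their observation that the best solutions spread out and thereby speed up the approach to the Pareto front. Our weighted time plays the role of their dummy individuals.

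Doerr and Qu [DQ23] proved the lower bound $\Omega(\mu n\ln n)$ for the NSGA-II on OneMinMax, for suitable $\mu$. They estimate how many individuals share an objective value, and so does our Lemma 15. Theorem 17 shows that their bound does not extend to small $k$. For the MOEA/D on OneMinMax, the runtime is $\Theta(n^2\ln n)$ without solution exchange and $\Theta(n^2)$ with it [DEKK26].

Witt [Wit06] proved the runtime $\Theta(\mu n+n\ln n)$ for the $(\mu+1)$ EA on OneMax. Lemma 12 is his argument of accumulating copies, and our $\Omega(\mu n)$ bound is a first-moment version of his family tree argument. Lower bounds with the leading term $en\ln n$ for general mutation-based single-objective algorithms appear in [Sud13].

Opris [Opr26] obtained bounds in which $n\ln n$ is an additive term for the GSEMO and the NSGA-II on his CLIMB benchmark. There, an improvement of the best value in the common part dominates all earlier solutions. On OneMaxMin$_k$ it dominates only nearby solutions, which is the main difficulty in our upper bounds.

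## 3 OneMaxMin$_k$

We call the first $n-k$ positions the *prefix* and the remaining ones the *conflict bits*. The *level* $d(x)$ is the number of zeros in the prefix of $x$. The *column* $j(x)$ is the number of ones among its conflict bits.

**Definition 1** ([Zhe24]). For $k\in[0..n]$, OneMaxMin$_k$ is the function $f(x)=(n-u(x),\,n-v(x))$, where
$$u(x)=d(x)+k-j(x),\qquad v(x)=d(x)+j(x).$$

Here $u$ and $v$ are the Hamming distances to $1^n$ and $1^{n-k}0^k$. We identify an objective value with its pair $(d,j)$.

**Lemma 2.** We have $x\succeq y$ if and only if $d(y)-d(x)\ge|j(x)-j(y)|$.

*Proof.* This inequality is the conjunction of $u(x)\le u(y)$ and $v(x)\le v(y)$. ∎

Hence the Pareto front consists of the $k+1$ values of level $0$.

For a population $P_t$, the *current front* $A_t$ is the set of its non-dominated values. Let $s_t=|A_t|$, and let $D_t,U_t,V_t$ be the minima of $d,u,v$ over $A_t$, or equivalently over $P_t$. Different elements of $A_t$ differ in each of $j$, $u$, and $v$, so $s_t\le k+1$. By Lemma 2, they all have level at most $D_t+k$.

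## 4 Cost of the $\varepsilon$-Constraint Approach

We use a setting that [Zhe24] proves successful. Fix $r>1$. For each $i\in[0..k]$, randomized local search (RLS) starts from a uniformly random solution and runs until it maximizes
$$g_i(x)=f_1(x)+r\min\{0,\,f_2(x)-(n-k+i)\}.$$
RLS applies one-bit mutation and accepts the offspring unless it is worse.

**Theorem 3.** These $k+1$ runs cover the Pareto front with an expected total of $(k+1)n\ln(n-k+1)\pm O((k+1)n)$ evaluations.

*Proof.* Flipping a prefix zero increases $g_i$, and flipping a prefix one decreases it. From level $d$, reaching level $0$ therefore takes $nH_d$ steps in expectation. By (2), this is $n\ln(n-k+1)\pm O(n)$ for a random start.

On level $0$, the function $g_i$ strictly increases with the column up to column $k-i$ and strictly decreases afterwards. So the $k+1$ optimal values form the Pareto front. Reaching column $k-i$ takes an expected time of at most $n(H_k-H_i)+n(H_k-H_{k-i})$. Summed over $i$, this is $2kn$. ∎

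## 5 Multiobjective Evolutionary Algorithms

### 5.1 MOEA/D

The MOEA/D in [Zhe24, Theorem 17] has $k+1$ subproblems and neighborhood size one. Each generation applies one-bit mutation to the solution of every subproblem, and an offspring can replace only its own parent. We assume uniformly random initial solutions. For small $k$, the upper bound proved there is tight.

**Theorem 4.** For $k\le\sqrt n$, the expected runtime of this MOEA/D is $\Omega((k+1)n\ln n)$.

*Proof.* Fix a subproblem, and consider the first $\lfloor(n-1)(\ln n)/4\rfloor$ generations. A given prefix bit is initially zero and never flipped with probability at least $n^{-1/4}/2$. These events are pairwise negatively correlated. By Chebyshev's inequality, the probability that none of them occurs is $O(n^{-3/4})$. A union bound over the subproblems shows that, with probability $1-o(1)$, no solution of level $0$ is generated. ∎

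### 5.2 (G)SEMO

#### 5.2.1 Algorithm Description

The SEMO [LTZ04] and the GSEMO [Gie03] start with one uniformly random solution. Each iteration mutates a uniformly chosen member of the population. Unless a member dominates the offspring, the offspring is inserted and all members that it weakly dominates are removed. Thus $|P_t|=s_t$.

The SEMO uses one-bit mutation, and we set $c=1$ for it. The GSEMO uses bit-wise mutation, and we set $c=e$.

#### 5.2.2 Runtime Analysis

We first isolate a property that we will also use in Section 5.3. The *neighbors* of $(d,j)$ are $(d-1,j)$, $(d,j-1)$, and $(d,j+1)$. Their *multiplicities* are $d$, $j$, and $k-j$, the numbers of single-bit flips that produce them.

**Definition 5.** A random sequence of current fronts is *$\alpha$-progressive* if the following holds in every step, whatever the history.

1. Each element of $A_t$ is weakly dominated by an element of $A_{t+1}$.
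2. For each $a\in A_t$ and each neighbor of $a$ with multiplicity $b>0$, there is an event of probability at least $b/(\alpha s_t)$ on which an element of $A_{t+1}$ weakly dominates this neighbor. These events are pairwise disjoint.

The (G)SEMO is $cn$-progressive. Let $T_1$ be the first time with $D_t=0$, and let $T$ be the first time the Pareto front is covered. We define the *weighted time* by
$$\tau(\sigma,\sigma')=\sum_{\sigma\le t<\sigma'}\frac1{s_t}.$$
By (1), if an event has probability at least $p/s_t$ in each step, then the expected weighted waiting time for it is at most $1/p$.

**Lemma 6.** Every $\alpha$-progressive sequence has the following properties.

(a) The expected weighted time spent with $D_t=\delta\ge1$ is at most $\alpha/\delta$. The expected weighted time spent with $D_t\in[1..k]$ is at most $10\alpha$.

(b) $E[\tau(T_1,T)]\le\alpha H_k$.

(c) If $D_0\le k$, then $E[T]\ge(k+1)E[\tau(0,T)]-11\alpha k$.

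*Proof.* (a) The first claim holds because $D_t$ decreases with probability at least $\delta/(\alpha s_t)$.

Now let $\delta\le k$ and $w=\lceil\frac14\sqrt{k/\delta}\,\rceil$. While $D_t=\delta$, no value of level $\delta$ leaves the current front. Suppose that there are at most $w-1<k/4$ such values. By symmetry, we may assume that one of them has a column of at most $k/2$. Then there is a $j<3k/4$ with $(\delta,j)\in A_t$ and $(\delta,j+1)\notin A_t$. So with probability at least $k/(4\alpha s_t)$, a new value of level $\delta$ appears or $D_t$ decreases.

Once there are $w$ values of level $\delta$, the probability that $D_t$ decreases is at least $w\delta/(\alpha s_t)$. The expected weighted time on level $\delta$ is therefore at most
$$\frac{4\alpha(w-1)}k+\frac{\alpha}{w\delta}\le\frac{5\alpha}{\sqrt{k\delta}}.$$
The sum over $\delta\in[1..k]$ is at most $10\alpha$.

(b) Fix a column that is covered on level $0$ at time $T_1$. Consider the maximal interval of columns that contains it and is covered on level $0$ at time $t$. Let $X_t\le k$ be the number of columns outside this interval. The outward neighbors of its two ends have total multiplicity $X_t$. Hence $X_t$ never increases, and it decreases with probability at least $X_t/(\alpha s_t)$. This proves (b).

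(c) The last estimate and (1) give $E\sum_{T_1\le t<T}X_t/s_t\le\alpha k$. Since $k+1-s_t\le X_t$ for $t\ge T_1$,
$$(k+1)\tau(0,T)-T=\sum_{t<T}\frac{k+1-s_t}{s_t}\le k\,\tau(0,T_1)+\sum_{T_1\le t<T}\frac{X_t}{s_t}.$$
Taking expectations and using (a) proves the claim. ∎

The next lemma is the main step of the upper bound. Far from the Pareto front, the level difference of two individuals in nearby columns fluctuates until one removes the other. This keeps the population small.

**Lemma 7.** For the (G)SEMO, $E[T_1]\le cnH_n+O(kn)$.

*Proof.* For $k=0$, this is Lemma 6(a), so let $k\ge1$. By the same lemma, the expected weighted time with $1\le D_t\le336k$ is $O(n)$. This accounts for $O(kn)$ iterations.

For $i\ge0$, *phase $i$* consists of the iterations with $D_t\in(\Delta,2\Delta]$, where $\Delta=336k2^i$. Fix $i$ and let $L=\min\{k,\lfloor2^{i/2}\rfloor\}$. Sort the population by column. Call two consecutive members *close* if their columns differ by at most $L$. Their levels then differ by less than $L$, by Lemma 2. Define
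$$\Phi_t=20(s_t-1)-\sum_{\{x,x'\}\text{ close}}\frac{(d(x)-d(x'))^2}{L^2}\in[0,20k].$$

*One iteration.* Along the sorted population, $u$ decreases and $v$ increases. So the members removed by an accepted offspring are consecutive, and the offspring takes their place. If it removes $r\ge0$ members, then at most $r+1$ consecutive pairs disappear. Hence
$$\Phi_{t+1}-\Phi_t\le20(1-r)+r+1=21-19r.\tag{3}$$

Let $x$ be the parent and $y$ the offspring. Let $I$ be the indicator of the event that a conflict bit is flipped, and put $Y_x=(1-I)\min\{(d(x)-d(y))^+,2L\}$. We claim that
$$\Phi_{t+1}-\Phi_t\le21I-\sum_{x'\text{ close to }x}\frac{2(d(x')-d(x))Y_x+Y_x^2}{L^2}.\tag{4}$$

If $I=1$, this follows from (3). If $I=0$ and $d(y)\ge d(x)$, both sides are zero. In the remaining case, $y$ replaces $x$ in the same column. If no other member is removed, then (4) is an equality, because either $x$ has no close member or $d(x)-d(y)<2L$. If another member is removed, then the left side is at most $-17$ by (3). The right side is at least $-16$, since the sum has at most two terms, each at most $8$.

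*The drift.* Consider a close pair with $\delta=d(x')-d(x)\in[0,L)$. The law of $Y_x$ depends only on $d(x)$. We may thus assume that the prefix zeros of $x'$ include those of $x$, and apply the same flips to both. This gives $E[Y_{x'}]-E[Y_x]\le2\delta/n$. Moreover, $E[Y_x^2]$ and $E[Y_{x'}^2]$ are at least $\Delta/(en)$. So the pair contributes at least
$$\frac{E[Y_x^2]+E[Y_{x'}^2]-2\delta(E[Y_{x'}]-E[Y_x])}{s_tL^2}\ge\frac{2\Delta/e-4L^2}{ns_tL^2}\ge\frac{\Delta}{2ns_tL^2}$$
to the expectation of the sum in (4). Also $E[I]\le k/n$.

Call an iteration *dense* if there are at least $s_t/4$ close pairs, and *sparse* otherwise. The drift of $\Phi_t$ is always at least $-21k/n$. In a dense iteration, it is at least
$$\frac{\Delta}{8nL^2}-\frac{21k}n\ge\frac{21k}{n}\cdot\frac{2^i}{L^2}.$$
Let $N_i$ and $S_i$ be the expected numbers of dense and sparse iterations in phase $i$. Since $\Phi_t\in[0,20k]$, identity (1) yields
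$$N_i\le L^22^{-i}(n+S_i).\tag{5}$$

*Summing over the phases.* At most $\lfloor k/(L+1)\rfloor$ consecutive pairs are not close. A sparse iteration therefore has $s_t<\frac43(1+\lfloor k/(L+1)\rfloor)$. By Lemma 6(a), each phase has an expected weighted time of at most $cn$.

If $2^i<k^2$, sparse iterations have $s_t\le3k2^{-i/2}$. Hence $S_i\le3ckn2^{-i/2}$, and $N_i\le n+S_i$ by (5). There are $O(\ln k)$ such phases, and together they take $O(kn)$ iterations.

If $2^i\ge k^2$, then $L=k$ and sparse iterations have $s_t=1$. These $S_i$ are each at most $cn$, and their sum is at most $cnH_n$. By (5), $N_i\le(1+c)nk^22^{-i}$, which sums to $O(n)$. ∎

For the lower bounds, we limit the speed at which an extreme point can be approached.

**Lemma 8.** Let $U\in[1..n]$. For $m\in[U..n]$, let $y_m$ be the offspring of a parent with $u=m$. With $c=1$ for one-bit mutation and $c=e$ for bit-wise mutation,
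$$\sum_{m=U}^nE\big[(H_U-H_{u(y_m)})^+\big]\le\frac1{cn}+O\Big(\frac U{n^2}\Big).$$

*Proof.* The left side equals $\sum_{m=U}^n\sum_{i=1}^U\frac1i\Pr[u(y_m)<i]$. For one-bit mutation, this is $1/n$.

For bit-wise mutation, put $\ell=m-i+1$. The only term with $\ell=1$ has $m=i=U$. Its event requires that either a single zero and nothing else is flipped, or at least two zeros are flipped. So this term is at most
$$\frac1n\Big(1-\frac1n\Big)^{n-1}+\frac U{2n^2}=\frac1{en}+O\Big(\frac U{n^2}\Big).$$

For each $\ell\ge2$, there are at most $\ell$ terms, and they have $m\le U+\ell-1$. Each is at most $\frac1i\binom m\ell n^{-\ell}=\frac1\ell\binom m{\ell-1}n^{-\ell}$. Their total is at most
$$\sum_{\ell\ge2}\binom{U+\ell-1}{\ell-1}n^{-\ell}=\frac1n\Big(\big(1-\tfrac1n\big)^{-(U+1)}-1\Big)=O\Big(\frac U{n^2}\Big).\qquad∎$$

**Theorem 9.** For every $k\in[0..n]$, the expected runtime of the (G)SEMO on OneMaxMin$_k$ is
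$$cn(\ln n+k\ln k)\pm O((k+1)n),$$
where $c=1$ for the SEMO and $c=e$ for the GSEMO.

*Proof.* Lemmas 7 and 6(b) give $E[T]\le cnH_n+O(kn)+(k+1)cnH_k$, which is the upper bound.

For the lower bound, first consider an arbitrary starting population. The members always have distinct values of $u$. By Lemma 8, the drift of $H_{U_t}$ is therefore at most $\big(\frac1{cn}+O(U_t/n^2)\big)/s_t$. The drift of $U_t$ is at least $U_t/(cns_t)$, so (1) gives $E\sum_{t<T}U_t/s_t\le cn^2$. Since $U_T=0$, applying (1) to $H_{U_t}$ gives
$$E[\tau(0,T)]\ge cnH_{U_0}-O(n).\tag{6}$$
By symmetry, (6) also holds with $V_0$ in place of $U_0$.

Now start from a random solution, and let $\sigma$ be the first time with $D_t\le k$. At that time, exactly one member $y$ has level at most $k$, and all others have $u,v>k$. Since $u(y)+v(y)\ge k$, we get $\max\{U_\sigma,V_\sigma\}\ge k/2$.

Apply Lemma 6(c) from time $\sigma$ on, and use $\sigma\ge\tau(0,\sigma)$. Together with (6) and (2), this yields
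$$\begin{aligned}E[T]&\ge E[\tau(0,T)]+kE[\tau(\sigma,T)]-O(kn)\\&\ge cn\ln n+kcnH_{\lceil k/2\rceil}-O((k+1)n),\end{aligned}$$
which is the lower bound. ∎

### 5.3 NSGA-II and SMS-EMOA

#### 5.3.1 Algorithm Descriptions

Both algorithms start with $\mu$ independent uniformly random solutions. Each iteration creates $\lambda$ offspring by bit-wise mutation. Non-dominated sorting then assigns ranks to the union $R_t$ of the population and the offspring, and the $\mu$ best-ranked individuals survive. The algorithms break ties within a rank as follows.

- The **SMS-EMOA** [BNE07] has $\lambda=1$ and chooses the parent uniformly. It removes a uniformly chosen individual among those of the worst rank with the least hypervolume contribution. The reference point lies strictly below all objective values. So a contribution is zero exactly when another individual has the same value. We assume $\mu\ge k+1$.
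- The **NSGA-II** [DPAM02] has $\lambda=\mu$. It prefers larger crowding distances and breaks the remaining ties uniformly. Ties in the sorting that defines the crowding distance may be broken arbitrarily.

For the NSGA-II, we allow three kinds of parent selection. *Fair selection* uses every individual once, and *random selection* makes $\mu$ independent uniform choices. For both, we assume $\mu\ge4(k+1)$. *Tournament selection* holds $\mu$ independent contests, each between two distinct random individuals. A contest is decided by rank, then by crowding distance (both as last computed), and then by a fair coin. Here we assume $\mu\ge8(k+1)$.

**Lemma 10** ([Zhe24, Lemma 20]; [ZD23, proof of Lemma 1]; [Opr26, proof of Lemma 2]). In these settings, every generated solution is weakly dominated by a member of each later population. In the NSGA-II, each value of rank one is held by at least one and at most four individuals with positive crowding distance.

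As a tool, we use the *level-sorted version* of each algorithm. It ranks individuals by increasing level instead of by non-dominated sorting, and is otherwise unchanged. Its rank-one individuals also have at most $k+1$ values, which are mutually incomparable. The statement on crowding distances remains valid for it.

#### 5.3.2 Runtime Analyses

The first two lemmas hold for both versions.

**Lemma 11.** Let $s$ be the number of values of rank one.

(a) In one iteration, each individual is selected at most $2\lambda/\mu$ times in expectation. Each individual of rank one is selected with probability at least $\lambda/(4\mu)$.

(b) Suppose that all individuals of the NSGA-II have rank one. If a value is held by $m$ of them, then the expected number $\nu$ of parents with this value satisfies $\max\{\frac38,1-\frac{5s}\mu\}\,m\le\nu\le m+4$.

*Proof.* Only tournament selection needs an argument. An individual enters a contest with probability $2/\mu$. If it has rank one, it wins with probability at least $1/2$ against all but at most $4s$ opponents. Its expected number of wins is thus at least $1-\frac{4s}{\mu-1}\ge1-\frac{5s}\mu\ge\frac38$. It wins at least once with probability at least $1-e^{-3/8}\ge\frac14$.

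In (b), an individual with crowding distance zero wins at most once in expectation. The at most four other holders of the value win at most twice each in expectation. ∎

By (a), the expected number of evaluations spent with $D_t=\delta\ge1$ is at most
$$4e\mu n/\delta.\tag{7}$$
In the original algorithms, the quantity $X_t$ from Lemma 6(b) decreases with probability at least $\lambda X_t/(8e\mu n)$. So from any population with minimal level $D$, the expected remaining runtime is
$$O(\mu n(H_D+H_k)).\tag{8}$$
This is essentially the argument of [Zhe24]. To improve on it, we take copies into account.

**Lemma 12.** Fix a set of objective values, and call the individuals with these values *good*. Suppose that the population contains a good individual. Suppose also that, until a stopping time $\sigma$, good individuals rank strictly before all others.

(a) Let $M\in[1..\mu]$. After $O(\mu\ln(2M))$ expected evaluations, $\sigma$ has occurred or there are at least $M$ good individuals.

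(b) Suppose that all good individuals have level at least $\delta\ge1$. For a suitable constant $C$, put $\varphi(\delta)=en/\delta+C\mu\ln(en/\delta)$. After at most $\varphi(\delta)$ expected evaluations, $\sigma$ has occurred or a good parent has been mutated by flipping one prefix zero and nothing else.

*Proof.* The number $m$ of good individuals does not decrease before $\sigma$. Fair selection picks $m$ good parents. The other schemes pick each parent independently, and it is good with probability at least $m/\mu$.

(a) The SMS-EMOA copies a good individual after at most $4\mu/m$ expected steps. Summing over $m<M$ gives the claim. In the NSGA-II, the number of copies of good individuals in an iteration is a sum of independent indicators with mean at least $m/4$. By the Paley–Zygmund inequality, it exceeds $m/8$ with probability at least $1/20$. So $O(\ln(2M))$ expected iterations suffice.

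(b) Apply (a) with $M=\min\{\mu,\lceil n/\delta\rceil\}$. Afterwards, each iteration succeeds with probability at least $1-e^{-p}$, where $p=\lambda M\delta/(e\mu n)$. This takes at most $\lambda(1+1/p)\le\mu+e\max\{n/\delta,\mu\}$ expected evaluations. ∎

**A. Far from the Pareto Front**

We show that here the original algorithm almost always behaves like its level-sorted version. The reason is that the population returns to a single column quickly after a conflict bit is flipped. We say that a run has *coalesced* when all members descend from one member of the starting population. Every individual counts as its own descendant.

**Lemma 13.** There is a constant $\beta\in(0,1/60]$ such that the following holds for $\mu\le n^\beta$. Start the level-sorted version from any population with minimal level $D\ge1$. With probability $1-O(\mu^3D^{-\beta})$, it coalesces before any conflict bit is flipped. If $D\ge n^{1-\beta}$, then with probability $1-O(n^{-1/2})$ it does so within $n^{1/10}$ evaluations.

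*Proof.* *One attempt.* Consider a population with minimal level $D'\ge\sqrt n$. Put
$$\theta=en/D'\ge e,\qquad R=\lceil\ln(2\mu)/\ln\theta\rceil,$$
so that $2\mu\le\theta^R\le2\mu\theta$. Let $K$ be an integer constant, chosen below. Since $n$ is large, $RK\le D'/2$.

We modify the process as follows. While the minimal level exceeds $D'-RK$, the first offspring in each iteration whose parent has minimal level, if there is one, is *forced*. A forced offspring arises by flipping $K$ uniformly chosen prefix zeros and nothing else. There are at most $R$ forced offspring.

By Lemma 11(a), the forcing ends after at most $4\mu R$ expected evaluations. Lemma 12(a) and Markov's inequality then give an integer $t=O(\ln(2\mu))$, independent of $K$, with the following property. With probability at least $3/4$, all members have level at most $D'-RK$ after $t\mu$ evaluations.

Tag $D'$ prefix zeros in each starting individual, and let offspring inherit the tagged positions. Let $g(x)$ count the flips of tagged positions in the unforced mutations on the ancestral line of $x$. An unforced mutation multiplies $\theta^g$ by $(1+\frac{\theta-1}n)^{D'}\le e^e<16$ in expectation. By Lemma 11(a), the expectation of $\sum_x\theta^{g(x)}$, taken over the population, grows by a factor of at most $1+32\lambda/\mu$ per iteration. After $t\mu$ evaluations, it is at most $\mu e^{32t}$.

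Choose the constant $K$ such that $(2\mu)^{K/2}\ge4\mu e^{32t}$. By Markov's inequality, with probability at least $3/4$, all members then have $g(x)<RK/2$.

Suppose that both events occur. A member $x$ with $r$ forced offspring on its ancestral line satisfies
$$D'-RK\ge d(x)\ge D'-g(x)-rK,$$
so $r>R/2$. Any two ancestral lines therefore share a forced offspring, and the run has coalesced.

We now undo the forcing. Consider a forced mutation of a parent of level $d\ge D'/2$. The ratio of the true to the modified probability of its outcome is
$$\binom dKn^{-K}\big(1-\tfrac1n\big)^{n-K}\ge\tfrac14(K\theta)^{-K}\ge\theta^{-K'},$$
where $K'=K+K\ln K+2$. So the unmodified process coalesces within $t\mu$ evaluations with probability at least $\frac12\theta^{-K'R}\ge\frac12(2\mu\theta)^{-K'}$. We set $\beta=1/(60K')$.

*The case $D\ge n^{1-\beta}$.* As long as the minimal level is at least $n^{1-\beta}/2$, an attempt takes at most $n^{1/30}$ evaluations and succeeds with probability $\Omega(n^{-1/30})$. The probability that $\lfloor n^{1/15}\rfloor$ consecutive such attempts fail is $\exp(-\Omega(n^{1/30}))$.

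By Markov's inequality, the probability that $n^{1/10}$ evaluations flip a conflict bit, or more than $n^{1-\beta}/2$ bits in total, is $O(n^{-1/2})$. This proves both claims in this case.

*The case $D<n^{1-\beta}$.* Call an offspring a *crossing* if its level is below $D$ and its parent's level is not. A given offspring is a crossing with probability at most $D/n$, since one of any $D$ fixed prefix zeros must flip.

By (7), the first crossing appears after $O(\mu n/D)$ expected evaluations. By Lemma 12(a), all members have level below $D$ after another $O(\mu^2)$ expected evaluations. Unless a second crossing has appeared by then, they all descend from the first one.

A second crossing appears in this time with probability $O(\mu^2D/n)$. A conflict bit is flipped during the whole period with probability $\frac kn\,O(\mu n/D+\mu^2)$. Both terms are $O(\mu^3D^{-\beta})$. ∎

From now on, let $d^*=\lceil(2\mu)^{12/\beta}\rceil$. Note that $d^*\ge k$.

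**Lemma 14.** If $\mu\le n^\beta$, the original algorithm reaches $D_t\le d^*$ within $en\ln n+O(\mu n)$ expected evaluations.

*Proof.* By Lemma 12(b), applied to each level in turn, the level-sorted version needs at most $\sum_{\delta=1}^n\varphi(\delta)=en\ln n+O(\mu n)$ expected evaluations.

Call a multiset of solutions *layered* if each member dominates all members of larger level. On such a multiset, the two rankings coincide. Run both versions with the same randomness. They agree as long as $P_0$ and all sets $R_t$ are layered. We now define failures such that this holds until the first failure. It then suffices to show that the time the original algorithm needs after a failure contributes $O(n)$ to the expectation.

*The start.* The initial levels are independent and distributed as $\mathrm{Bin}(n-k,1/2)$. With probability $1-O(\mu^2n^{-3/10})$, they are all at least $n^{1-\beta}$ and differ pairwise by more than $n^{1/5}$. With probability $1-O(n^{-1/10})$, the next $n^{1/10}$ evaluations flip no conflict bit, flip at most $n^{1/5}/2$ bits in total, and lead to coalescence (Lemma 13).

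In this event, individuals with the same initial ancestor share a column during this period. Individuals with different initial ancestors differ in level by more than $n^{1/5}/2\ge k$. By Lemma 2, all sets are layered, and the population ends up in a single column.

Otherwise we declare a failure. By (8), this contributes $O(n^{-1/10}\mu n\ln n)=O(n)$.

*Excursions.* When the population lies in one column, the next iteration that flips a conflict bit opens an *excursion*. The *level* of the excursion is the minimal level after this iteration. The excursion succeeds if this iteration flips only one conflict bit in total, and the run then coalesces before the next conflict bit is flipped. Otherwise it fails.

Until it fails, an excursion stays within two adjacent columns, so all sets are layered. A successful excursion ends in a single column.

The minimal level after an iteration is independent of the conflict bits flipped in that iteration. By (7), the expected number of excursions of level $\delta$ is therefore at most
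$$\frac{\lambda k}n\cdot\frac{4e\mu n}{\lambda\delta}=O(\mu^2/\delta).$$
For those that open with two or more flipped conflict bits, this bound gains another factor of $\lambda k/n$. Together with Lemma 13, an excursion of level $\delta$ fails at some point of the run with probability $O(\mu^5\delta^{-1-\beta})$.

After such a failure, the original algorithm needs $O(\mu nH_\delta)$ expected evaluations to reach level $0$, by (7). Only levels $\delta>d^*$ matter, so the total contribution is
$$O\Big(\mu^6n\sum_{\delta>d^*}\delta^{-1-\beta}H_\delta\Big)=O\big(\mu^6n\,(d^*)^{-\beta/2}\big)=O(n).\qquad∎$$

**B. Near the Pareto Front**

Once $D_t\le d^*$, the current front changes rarely. Between two changes, the population spreads roughly evenly over its values. We use this to recover the behavior of the GSEMO up to constant factors.

Let $h=3d^*+1$ and $B=C'\mu^5$, where $C'$ is a sufficiently large integer constant. Fix a constant $\gamma\in(0,\beta]$ such that $\mu\le n^\gamma$ implies
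$$B\lambda\mu h^3\le n.\tag{9}$$
We assume $\mu\le n^\gamma$ in this part.

In every parent, we *mark* $h$ positions: all conflict bits and $h-k>2d^*$ prefix positions, with preference given to zeros. In a *quiet run*, marked positions are never flipped and all other positions are mutated as usual. Each offspring in a quiet run is a copy with probability $q=(1-1/n)^{n-h}\ge1/4$, independently of its parent and of the other offspring.

**Lemma 15.** Consider a quiet run of $B$ iterations from a population with minimal level at most $d^*$ and a current front of size $s$. Then the current front does not change. Each of its values is the value of $\Theta(B\lambda/s)$ parents in expectation. The expected number of parents with other values is $O(\mu^2)$.

*Proof.* If all prefix zeros of a parent are marked, its offspring is a copy or is dominated by the parent. Otherwise, the offspring has level greater than $2d^*$, and an individual of minimal level dominates it. So the current front is constant, and the offspring of rank one are exactly the copies of parents of rank one.

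The proof of Lemma 12(a) applies to quiet runs. Hence after $O(\mu^2)$ expected evaluations, all individuals have rank one, and this remains so. This proves the last claim.

It now suffices to show that, in any $B'$ further iterations, the expected number of parents with a given value lies between $\Omega(B'\lambda/s)-O(\mu^4)$ and $O(B'\lambda/s+\mu^4)$. Indeed, $B/s\ge C'\mu^4$ absorbs the error terms.

*SMS-EMOA.* With probability $q$, a uniformly chosen individual is copied. Then a uniformly chosen individual among those with a non-unique value is removed. Otherwise nothing changes. These dynamics are symmetric in the $s$ values.

Let $m_a>m_b$ be the numbers of holders of two values, and let $Z=m_a-m_b$. We observe $Z$ after every insertion and every removal, and freeze it when it reaches zero. It changes by at most one between observations, so it cannot skip zero.

An insertion multiplies $Z$ by $1+1/\mu$ in expectation. If $Z>0$ afterwards, then $m_a\ge2$. Each holder of $a$ is then removed with the same probability $p\ge1/(\mu+1)$, and each holder of $b$ with probability at most $p$. So a removal multiplies $Z$ by at most $\mu/(\mu+1)$ in expectation. Over full iterations, $Z$ is therefore a supermartingale in $[0..\mu]$.

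While $Z>0$, an iteration changes it with probability at least $q/(\mu(\mu+1))$. For this, it suffices to copy a holder of $b$ and then, unless $Z$ is frozen, to remove a holder of $a$. Hence $Z(2\mu-Z)\in[0,\mu^2]$ has drift at least $q/(\mu(\mu+1))$. By (1), $Z$ is frozen after $O(\mu^4)$ expected iterations.

From then on, $m_a$ and $m_b$ have the same law, by symmetry. Thus $\sum_t|E[m_a(t)-m_b(t)]|=O(\mu^5)$ for any two values. Averaging over $b$ gives
$$\sum_{t<B'}E[m_a(t)]/\mu=B'/s\pm O(\mu^4),$$
as required.

*NSGA-II.* Let $m$ and $m'$ be the numbers of holders of the value before and after an iteration. Let $M$ be their number in $R_t$, and let $Y\sim\mathrm{Bin}(\mu,q)$ be the total number of copies made. Then $E[M\mid Y]=m+\nu Y/\mu$, with $\nu$ as in Lemma 11(b).

Among the $\mu+Y$ individuals of rank one, between $s$ and $4s$ have positive crowding distance, and between one and four of these hold our value. They all survive. The others are removed with a common probability that lies between
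$$\rho_-=\frac Y{\mu+Y-s}\quad\text{and}\quad\rho_+=\frac Y{\mu+Y-4s},$$
where both are read as $0$ if $Y=0$. Hence
$$(1-\rho_+)M+\rho_+\le E[m'\mid R_t]\le(1-\rho_-)M+4.$$

A direct calculation gives
$$(1-\rho_-)\Big(1+\frac Y\mu\Big)=1-\frac{s\rho_-}\mu,\qquad(1-\rho_+)\Big(1+\frac Y\mu\Big)=1-\frac{4s\rho_+}\mu.$$
Also $\rho_+\le1$ and $E[\rho_+]\ge E[\rho_-]\ge E[Y]/(2\mu)\ge1/8$. With Lemma 11(b), we obtain, conditional on the history,
$$\frac18-\frac{9sm}\mu\le E[m'-m]\le8-\frac{sm}{8\mu}.$$

Over $B'$ iterations, $m$ changes by at most $\mu$ in total. Therefore
$$\frac\mu{9s}\Big(\frac{B'}8-\mu\Big)\le\sum_{t<B'}E[m(t)]\le\frac{8\mu}s(8B'+\mu).$$
The claim follows since $\frac38m\le\nu\le5m$ and $\lambda=\mu$. ∎

**Lemma 16.** Start the original algorithm with minimal level at most $d^*$, and observe it after each block of $B$ iterations. The observed sequence of current fronts is $\alpha$-progressive with $\alpha=O(n/(B\lambda))$. The drift of $H_{U_t}$ per block is at most $O(B\lambda/(ns_t))$.

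*Proof.* For each of the $B\lambda$ offspring of a block, decide in advance which of its $h$ marked positions are flipped. Until the first marked flip, the block is a quiet run. The expected number of marked flips is $\eta=B\lambda h/n\le1/2$.

Fix $a\in A_t$ and a neighbor of multiplicity $b$. The $b$ bits that lead to this neighbor are marked in every holder of $a$. Consider the event that some offspring arises from a parent of value $a$ by flipping one of these bits and nothing else, and that the block contains no other marked flip. Summing over the index of this offspring and using Lemma 15, its probability is at least
$$(1-\eta)\cdot\frac b{en}\cdot\Omega\Big(\frac{B\lambda}{s_t}\Big).$$
These events are pairwise disjoint. With Lemma 10, the first claim follows.

For the second claim, let $U=U_t\ge1$, and note that $U\le2d^*$. A block without marked flips leaves $U$ unchanged.

Suppose that there is exactly one marked flip. If the parent concerned has an unmarked prefix zero, its offspring has level at least $2d^*$ and does not improve $U$. Otherwise $U$ decreases by at most one. It does so only if the parent has $u=U$ and one of its $U$ zeros is flipped. Only one value in $A_t$ has $u=U$. By Lemma 15, this case contributes at most
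$$\frac1U\cdot\frac Un\cdot O\Big(\frac{B\lambda}{s_t}+\mu^2\Big)=O\Big(\frac{B\lambda}{ns_t}\Big).$$

Two or more marked flips contribute at most $\eta^2H_U\le\eta^2h\le B\lambda/(n\mu)$, by (9). Since $s_t\le\mu$, this completes the proof. ∎

**C. Full Coverage**

**Theorem 17.** Consider the SMS-EMOA or the NSGA-II on OneMaxMin$_k$, in the settings of Section 5.3.1.

(a) For all $k$ and all admissible $\mu$, the expected runtime is at most $en\ln n+O(\mu n\ln(k+2))$.

(b) There is a constant $\gamma>0$ such that, for $\mu\le n^\gamma$, the expected runtime is
$$\Theta(n\ln n+kn\ln k+\mu n).$$
Moreover, it lies between $en\ln n-O(\mu n)$ and $en\ln n+O(kn\ln k+\mu n)$.

*Proof.* *Upper bound in (b).* By Lemma 14, reaching $D_t\le d^*$ takes at most $en\ln n+O(\mu n)$ expected evaluations. By Lemmas 16 and 6, at most $(k+1)\alpha(H_{d^*}+H_k)$ expected blocks remain. These are $O((k+1)n\ln(2\mu))$ evaluations. The bound follows from
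$$(k+1)\ln(2\mu)\le(k+1)\ln(k+1)+2\mu.$$

*The lower bound $\Omega(\mu n)$.* Let $W_t=\sum_{x\in P_t}e^{-u(x)}$. Then $E[W_0]=\mu(\frac{1+1/e}2)^n\le\mu\cdot0.69^n$. A mutation multiplies $e^{-u}$ by at most $e^{e-1}<6$ in expectation. By Lemma 11(a), $E[W_{t+1}]\le(1+12\lambda/\mu)E[W_t]$.

For $t\le\mu n/(100\lambda)$, we get $E[W_t]\le\mu\cdot0.78^n=o(1)$. A population that contains $1^n$ has $W_t\ge1$, so the bound follows from Markov's inequality.

*The lower bound $en\ln n-O(\mu n)$.* By Lemma 8, the drift of $H_{U_t}$ per iteration is at most $\lambda\big(\frac1{en}+O(U_t/n^2)\big)$. By Lemma 11(a), the drift of $U_t$ is at least $\lambda U_t/(4e\mu n)$. Hence $\lambda E\sum_tU_t\le4e\mu n^2$, and (1) gives
$$E[H_{U_0}]\le\frac{\lambda E[T]}{en}+O(\mu).$$
Since $U_0\ge n/4$ with probability $1-e^{-\Omega(n)}$, the bound follows.

*The lower bound $\Omega(kn\ln k)-O(kn)$, for $k\ge1$.* Initially, $D_0>k$ with probability $1-o(1)$. A parent of level above $k$ has an offspring of level below $k$ with probability at most $\binom{k+1}2n^{-2}$. By (8), the probability that this happens during the run is $o(1)$.

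So with probability $1-o(1)$, the algorithm reaches a population with $D_t=k$, and hence with $U_t\ge k$. Start the blocks there. By Lemma 16 and (1), the block sequence has an expected weighted time of $\Omega(nH_k/(B\lambda))$. By Lemma 6(c), the expected number of blocks is at least
$$\frac{\Omega(knH_k)-O(kn)}{B\lambda}.$$
Each block has $B\lambda\le n$ evaluations, and only the last one can extend beyond the runtime. This proves the bound.

The first lower bound absorbs the error terms of the other two, since $\mu>k$. A suitable convex combination of the three completes (b).

*Part (a).* If $\mu\le n^\gamma$, use (b). If $k+1>n^{\gamma/2}$, then $\ln n=O(\ln(k+2))$, and (8) suffices. So assume $(k+1)^2\le n^\gamma<\mu$.

By (7) and (8), the periods with $D_t>n/(k+2)$ and with $D_t=0$ take $O(\mu n\ln(k+2))$ expected evaluations. Divide the remaining period into stages, each ending with a change of the current front. Apply Lemma 12(b) with the current front as the set of good values. A stage that starts with $D_t=\delta$ then takes at most $\varphi(\delta)$ expected evaluations.

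Such a stage adds a value of level at most $\delta+k$ that has never been in the current front before. So at most $(k+1)\delta+(k+1)^2$ stages start with $D_t\le\delta$. Since $\varphi$ is decreasing, the stages have an expected total length of at most
$$(k+1)^2\varphi(1)+(k+1)\sum_{\delta\le n/(k+2)}\varphi(\delta).$$
This is
$$O\big((k+1)^2(n+\mu\ln n)+(k+1)n\ln n+\mu n\ln(k+2)\big),$$
which is $O(\mu n\ln(k+2))$ by our assumption. ∎

### 5.4 Summary and Comment

Let $k\to\infty$ with $k=n^{o(1)}$, and let $\mu=O(k)$. By Theorems 3, 9, and 17, the SEMO, the GSEMO, the NSGA-II, and the SMS-EMOA are faster than the $\varepsilon$-constraint approach by a factor of
$$\Theta\Big(\min\Big\{k,\frac{\ln n}{\ln k}\Big\}\Big).$$
By Theorem 4, they gain at least this order over the MOEA/D of Section 5.1. If $k\ln k=o(\ln n)$, they compute the whole Pareto front in $(1+o(1))$ times the time that RLS or the $(1+1)$ EA, with the same mutation operator, needs for OneMax.

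For larger $k$, the leading constants decide. If $k=\lfloor n^a\rfloor$ with a constant $a\in(0,1)$, the ratio of the expected runtime of the (G)SEMO to that of the $\varepsilon$-constraint approach tends to $ca$. On COCZ, the (G)SEMO needs $\frac c2n^2\ln n\pm O(n^2)$ evaluations. On OneMinMax, it needs $cn^2\ln n\pm O(n^2)$, while the $\varepsilon$-constraint approach needs only $O(n^2)$. So the advantage is reversed under full conflict.

These comparisons concern independent runs of RLS. They do not apply when one constrained problem is started from the solution of another.

## 6 Conclusion

We determined the expected runtime of the (G)SEMO on OneMaxMin$_k$, including the leading constant, for every degree of conflict. For the NSGA-II and the SMS-EMOA, we improved the general upper bound and found the exact order for population sizes up to a small power of $n$. The analysis shows that these algorithms keep few distinct trade-offs while they are far from the Pareto front. Under mild conflict, this makes them asymptotically faster than solving the constrained problems separately.

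Two cases remain open. For $\mu>n^\gamma$, we have not determined the order of the runtime of the NSGA-II and the SMS-EMOA for general $k$. The NSGA-II with one-bit mutation creates no direct copies and needs a different analysis.

## References

[AKR24] D. Antipov, T. Kötzing, A. Radhakrishnan. Greedy versus curious parent selection for multi-objective evolutionary algorithms. *PPSN*, 2024.

[BNE07] N. Beume, B. Naujoks, M. Emmerich. SMS-EMOA: Multiobjective selection based on dominated hypervolume. *European Journal of Operational Research* 181, 2007.

[BS24] J. Bossek, D. Sudholt. Runtime analysis of quality diversity algorithms. *Algorithmica* 86, 2024.

[COGNS20] E. Covantes Osuna, W. Gao, F. Neumann, D. Sudholt. Design and analysis of diversity-based parent selection schemes for speeding up evolutionary multi-objective optimisation. *Theoretical Computer Science* 832, 2020.

[DEKK26] B. Doerr, M. Elmoutassim, M. S. Krejca, G. Mushiata Kibulu. Understanding the co-evolutionary solution exchange of the MOEA/D: Already the smallest communication radius gives the best-possible speed-up. arXiv:2610.35373, 2026.

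[DKO25] B. Doerr, M. S. Krejca, A. Opris. Tight runtime guarantees from understanding the population dynamics of the GSEMO multi-objective evolutionary algorithm. arXiv:2505.01266, 2025.

[DPAM02] K. Deb, A. Pratap, S. Agarwal, T. Meyarivan. A fast and elitist multiobjective genetic algorithm: NSGA-II. *IEEE Transactions on Evolutionary Computation* 6, 2002.

[DQ23] B. Doerr, Z. Qu. From understanding the population dynamics of the NSGA-II to the first proven lower bounds. *AAAI*, 2023.

[Gie03] O. Giel. Expected runtimes of a simple multi-objective evolutionary algorithm. *CEC*, 2003.

[HY01] J. He, X. Yao. Drift analysis and average time complexity of evolutionary algorithms. *Artificial Intelligence* 127, 2001.

[LTZ04] M. Laumanns, L. Thiele, E. Zitzler. Running time analysis of multiobjective evolutionary algorithms on pseudo-Boolean functions. *IEEE Transactions on Evolutionary Computation* 8, 2004.

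[Opr26] A. Opris. Provable speedups from dynamic population sizes in evolutionary algorithms for multiobjective optimization. arXiv:2607.23800, 2026.

[Sud13] D. Sudholt. A new method for lower bounds on the running time of evolutionary algorithms. *IEEE Transactions on Evolutionary Computation* 17, 2013.

[Wit06] C. Witt. Runtime analysis of the $(\mu+1)$ EA on simple pseudo-Boolean functions. *Evolutionary Computation* 14, 2006.

[ZD23] W. Zheng, B. Doerr. Mathematical runtime analysis for the non-dominated sorting genetic algorithm II (NSGA-II). *Artificial Intelligence* 325, 2023.

[Zhe24] W. Zheng. Proven advantage of multiobjective evolutionary algorithms for problems with different degrees of conflict. arXiv:2408.04207, 2024.
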